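\documentclass[letterpaper,12pt]{amsart}
\usepackage{amssymb,natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EE}{\mathbb E}
\newcommand{\Prob}{\operatorname{Prob}}

\title[The expected $k$-mer distance]{A Short Proof of the Expected $k$-mer Distance Formula for Stationary Indel-Free Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Allman, Rhodes, and Sullivant computed the expected weighted squared distance between the $k$-mer count vectors of two sequences related by a stationary substitution model with i.i.d.~sites and no indels. We give a short, self-contained proof of their formula in its full generality. The proof scores each pair of positions by a product of single-letter scores. When the two positions differ, this product has mean $1$ whether or not the $k$-mers overlap, so all such pairs cancel from the distance. The same argument gives the expected distance for sequences with a fixed gapped alignment whose columns are independent and at stationarity.
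\end{abstract}

\maketitle

\section{Introduction}

A quick way to compare two biological sequences is to count how often each word of length $k$, or \emph{$k$-mer}, occurs in each of them. No alignment is needed to obtain the counts, and so programs such as MUSCLE \citep{Edgar2004} use them to build a first rough tree. To read a distance between count vectors as an evolutionary time, however, one must know how that distance behaves under a model of evolution.

\citet{ARS2017} answered this question for stationary substitution models with i.i.d.~sites and no insertions or deletions (indels). They weighted each word by the reciprocal of its probability, and found that the expected squared distance then depends on the transition matrix only through its trace. This formula is the basis of their statistically consistent distance corrections. The difficulty in proving it is that $k$-mers at nearby positions share sites, and are therefore dependent, both within one sequence and between the two.

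\smallskip

Our main contribution, in Section \ref{sec:formula}, is a proof that never examines how two $k$-mers overlap. We attach the weights to single letters instead of whole words, awarding a matched letter the reciprocal of its probability. A newly drawn letter then has average score $1$ against any fixed letter. If two $k$-mers begin at different positions, the later one ends in a newly drawn letter, and this remains true as both are shortened from the right. Their score therefore has mean $1$, and the formula follows by expanding a square.

Section \ref{sec:gaps} records what the same argument gives when the sequences have a fixed alignment with gaps, still assuming independent columns and stationarity. That result is not needed for the main one, and is proved in Appendix A.

\subsection*{Comparison to Prior Work on $k$-mer Statistics}

The only earlier proof of the formula that we know of is the original one \citep[Theorem 2.1 and Appendix A]{ARS2017}. \citet{Durden2019} quote the result and extend it to the coalescent by averaging over divergence times.

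The original proof expands the variance of each difference of counts, and shows by induction on $k$ that a weighted sum of the covariances vanishes. It separates overlapping from disjoint positions. For overlapping positions it locates a letter of the word determined by the overlap, and uses this letter to obtain a recursion for each of four mixed moments. The remaining variances are computed with the transition matrix and its time reversal. Our step of averaging over a last letter descends from the sum over last letters in that induction. The gain comes from summing over words \emph{before} taking expectations. The step then becomes the one-letter identity \eqref{eq:fair} below, in which the transition matrix does not appear. The overlap analysis, the covariance proposition with its four recursions, and the reversed chain are all unnecessary.

The other ingredients also have precedents. Writing an inner product of count vectors as a sum over pairs of positions is standard for the $D_2$ statistic \citep{Lippert2002}, and reciprocal word probabilities weight its variant $D_2^*$ \citep{Reinert2009}. \citet{Morgenstern2015} estimate distances by dividing word matches into homologous and background ones. A product of reciprocal letter probabilities is the fortune of a gambler who bets on a word letter by letter at fair odds, as in the martingale method of \citet{Li1980}. In our setting the gambler reads the word from the other sequence.

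For models with indels, estimators based on letter or word counts have been studied by \citet{Daskalakis2013} and \citet{Hera2025}. Section \ref{sec:gaps} has a more limited aim, since it computes an expectation given the alignment and proposes no estimator.

\section{The $k$-mer formula for indel-free sequences}\label{sec:formula}

In this section we state and prove the formula, and then recall how it yields a distance correction.

Let $S_1=a_1\ldots a_n$ and $S_2=b_1\ldots b_n$ be random sequences on the alphabet $[L]=\{1,\ldots,L\}$. Fix an $L\times L$ Markov matrix $M$ and a probability vector $\pi=(\pi^u)_{u\in[L]}$ with $\pi M=\pi$. The entries of $\pi$ are taken to be positive, so that the weights below are defined. We say that $(S_1,S_2)$ follows the \emph{indel-free model} $(\pi,M)$ if the sites $(a_p,b_p)$, $1\le p\le n$, are independent and
\begin{equation}\label{eq:site}
\Prob(a_p=u,\ b_p=v)=\pi^uM_{uv}.
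\end{equation}
Every letter of either sequence then has distribution $\pi$. The matrix $M$ need not be reversible, nor the exponential of a rate matrix.

Fix $1\le k\le n$. For a word $W=w_1\ldots w_k\in[L]^k$, put $\pi^W=\pi^{w_1}\cdots\pi^{w_k}$, and let $X_\ell^W$ count the positions at which $W$ occurs as a contiguous substring of $S_\ell$.

\begin{thm}[Allman, Rhodes, and Sullivant]\label{thm:main}
If two sequences of length $n$ follow the indel-free model $(\pi,M)$, then their $k$-mer counts satisfy
$$
\EE\left[\sum_{W\in[L]^k}\frac1{\pi^W}\left(X_1^W-X_2^W\right)^2\right]
=2(n-k+1)\left(L^k-(\tr M)^k\right).
$$
\end{thm}

The sum on the left is $\langle X_1-X_2,X_1-X_2\rangle$ for the inner product
$\langle X,Y\rangle=\sum_W X^WY^W/\pi^W$.
It will be enough to find the mean of $\langle X_1,X_2\rangle$, since a sequence paired with itself is a special case of the model.

\begin{proof}[Proof of Theorem \ref{thm:main}]
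Let $m=n-k+1$. Define a symmetric score by $c(u,v)=1/\pi^u$ if $u=v$, and $c(u,v)=0$ otherwise, so that
\begin{equation}\label{eq:fair}
\sum_{v\in[L]}\pi^v c(u,v)=1\quad\text{for every } u.
\end{equation}
Since $X_1^WX_2^W$ counts the pairs $(i,j)$ for which $W$ begins at position $i$ in $S_1$ and at position $j$ in $S_2$,
\begin{equation}\label{eq:pairs}
\langle X_1,X_2\rangle=\sum_{i,j=1}^m\ \prod_{r=0}^{k-1}c(a_{i+r},b_{j+r}).
\end{equation}

If $i=j$, the factors of the product are independent, each with mean $\sum_u\pi^uM_{uu}/\pi^u=\tr M$. The product thus has mean $(\tr M)^k$.

If $i<j$, the letter $b_{j+k-1}$ lies at a later site than all other letters in the product, and so is independent of them. By \eqref{eq:fair}, averaging over this letter replaces the last factor by $1$. This leaves a product of the same form with one factor fewer, and repeating the step shows that the mean is $1$. The same holds for $i>j$, averaging over $a_{i+k-1}$ instead. Hence
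\begin{equation}\label{eq:inner}
\EE\langle X_1,X_2\rangle=m(\tr M)^k+m(m-1).
\end{equation}

The pairs $(S_1,S_1)$ and $(S_2,S_2)$ follow the indel-free model $(\pi,I)$, so \eqref{eq:inner} also gives $\EE\langle X_\ell,X_\ell\rangle=mL^k+m(m-1)$ for $\ell=1,2$. Therefore
\[
\EE\big[\langle X_1,X_1\rangle+\langle X_2,X_2\rangle-2\langle X_1,X_2\rangle\big]
=2m\left(L^k-(\tr M)^k\right).\qedhere
\]
\end{proof}

As an illustration, we recover the Jukes-Cantor correction of \citet[Corollary 2.2]{ARS2017}. In this model $L=4$, $\pi$ is uniform, and an edge with $t$ expected substitutions per site has $\tr M=1+3e^{-4t/3}$.

\begin{cor}\label{cor:JC}
For indel-free sequences of length $n$ at the two ends of a Jukes-Cantor edge of length $t$, the unweighted mean $d=\EE\big[\|X_1-X_2\|_2^2\big]$ determines $t$ through
$$
t=-\frac34\ln\left(\frac43\left(1-\frac d{2(n-k+1)}\right)^{1/k}-\frac13\right).
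$$
\end{cor}

\begin{proof}
Every weight $1/\pi^W$ equals $4^k$, so Theorem \ref{thm:main} reads
$$
1-\frac d{2(n-k+1)}=\left(\frac{1+3e^{-4t/3}}4\right)^k.
$$
Take positive $k$th roots and isolate $t$.
\end{proof}

In applications $d$ is estimated by averaging over many blocks of the sequences. The blocks matter: \citet{Fan2020} show, for the two-state symmetric model and fixed $k$, that counts over the whole sequences do not by themselves allow consistent tree inference.

\section{A formula for sequences with gaps}\label{sec:gaps}

The proof above relies on the left-to-right order of the sites, and indels preserve that order. This lets us treat gaps with little extra work.

Let $S_1=a_1\ldots a_{n_1}$ and $S_2=b_1\ldots b_{n_2}$, with $n_1,n_2\ge k$, and put $m_\ell=n_\ell-k+1$. Fix an \emph{alignment}, that is, an arrangement of the positions of both sequences in a row of columns, with those of each sequence in strictly increasing columns. Assume that the columns are independent, that a column holding two letters has the distribution in \eqref{eq:site}, and that a letter opposite a gap has distribution $\pi$. As before, $\pi$ is positive and $\pi M=\pi$. Let $h_{ij}$ be the number of $r\in\{0,\ldots,k-1\}$ for which $a_{i+r}$ and $b_{j+r}$ share a column.

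\begin{prop}\label{prop:gaps}
For a fixed alignment with independent stationary columns as above, and with the convention $0^0=1$,
\begin{multline*}
\EE\left[\sum_{W\in[L]^k}\frac1{\pi^W}\left(X_1^W-X_2^W\right)^2\right]
=(n_1-n_2)^2+(m_1+m_2)(L^k-1)\\
-2\sum_{i=1}^{m_1}\sum_{j=1}^{m_2}\left((\tr M)^{h_{ij}}-1\right).
\end{multline*}
\end{prop}

Thus the substitution process still enters only through $\tr M$. When there are no gaps, $h_{ii}=k$ and $h_{ij}=0$ for $i\ne j$, and we recover Theorem \ref{thm:main}. The proof is in Appendix A.

\section{Conclusions}

Under a stationary indel-free model with i.i.d.~sites, the weights $1/\pi^W$ give every pair of $k$-mers at different positions an expected score of $1$. Only pairs at equal positions survive in the expected distance, and each of these scores $L^k$ on average within a sequence and $(\tr M)^k$ between the sequences. This accounts for every term in the formula of Allman, Rhodes, and Sullivant.

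Those authors also asked for corrections that take an indel process into account. Proposition \ref{prop:gaps} does not supply one, because the numbers $h_{ij}$ depend on an alignment that is not observed. A natural next step is to average the formula over the alignments produced by a specific indel model, and to determine whether branch lengths can be recovered from the result.

\begin{thebibliography}{99}

\bibitem[Allman et~al.(2017)]{ARS2017}
E.~S. Allman, J.~A. Rhodes, and S.~Sullivant.
Statistically consistent $k$-mer methods for phylogenetic tree reconstruction.
\emph{J. Comput. Biol.}, 24(2):153--171, 2017. arXiv:1511.01956.

\bibitem[Daskalakis and Roch(2013)]{Daskalakis2013}
C.~Daskalakis and S.~Roch.
Alignment-free phylogenetic reconstruction: sample complexity via a branching process analysis.
\emph{Ann. Appl. Probab.}, 23(2):693--721, 2013.

\bibitem[Durden and Sullivant(2019)]{Durden2019}
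C.~Durden and S.~Sullivant.
Identifiability of phylogenetic parameters from $k$-mer data under the coalescent.
\emph{Bull. Math. Biol.}, 81:431--451, 2019. arXiv:1705.06993.

\bibitem[Edgar(2004)]{Edgar2004}
R.~C. Edgar.
MUSCLE: multiple sequence alignment with high accuracy and high throughput.
\emph{Nucleic Acids Res.}, 32(5):1792--1797, 2004.

\bibitem[Fan et~al.(2020)]{Fan2020}
W.-T.~L. Fan, B.~Legried, and S.~Roch.
An impossibility result for phylogeny reconstruction from $k$-mer counts.
arXiv:2010.14460, 2020.

\bibitem[Hera et~al.(2025)]{Hera2025}
M.~Rahman Hera, P.~Medvedev, D.~Koslicki, and A.~Blanca.
Estimation of substitution and indel rates via $k$-mer statistics.
In \emph{WABI 2025}, LIPIcs 344, article 16, 2025.

\bibitem[Li(1980)]{Li1980}
S.-Y.~R. Li.
A martingale approach to the study of occurrence of sequence patterns in repeated experiments.
\emph{Ann. Probab.}, 8(6):1171--1176, 1980.

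\bibitem[Lippert et~al.(2002)]{Lippert2002}
R.~A. Lippert, H.~Huang, and M.~S. Waterman.
Distributional regimes for the number of $k$-word matches between two random sequences.
\emph{Proc. Natl. Acad. Sci. USA}, 99(22):13980--13989, 2002.

\bibitem[Morgenstern et~al.(2015)]{Morgenstern2015}
B.~Morgenstern, B.~Zhu, S.~Horwege, and C.-A. Leimeister.
Estimating evolutionary distances between genomic sequences from spaced-word matches.
\emph{Algorithms Mol. Biol.}, 10:5, 2015.

\bibitem[Reinert et~al.(2009)]{Reinert2009}
G.~Reinert, D.~Chew, F.~Sun, and M.~S. Waterman.
Alignment-free sequence comparison (I): statistics and power.
\emph{J. Comput. Biol.}, 16(12):1615--1634, 2009.

\end{thebibliography}

\section*{Appendix A: Proof for Section \ref{sec:gaps}}

We keep the inner product and the score $c$ of Section \ref{sec:formula}.

\begin{proof}[Proof of Proposition \ref{prop:gaps}]
Identity \eqref{eq:pairs} still holds, with $1\le i\le m_1$ and $1\le j\le m_2$. Consider the last factor $c(a_p,b_q)$ of one of its products.

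If $a_p$ and $b_q$ share a column, then all other letters in the product lie in earlier columns. The last factor is then independent of the rest, and has mean $\tr M$. Otherwise, whichever of $a_p$ and $b_q$ lies in the later column has distribution $\pi$ and is independent of all other letters in the product. By \eqref{eq:fair}, averaging over it replaces the last factor by $1$.

Removing the factors in turn shows that the product has mean $(\tr M)^{h_{ij}}$, and so
$$
\EE\langle X_1,X_2\rangle=m_1m_2+\sum_{i=1}^{m_1}\sum_{j=1}^{m_2}\left((\tr M)^{h_{ij}}-1\right).
$$
Each sequence on its own has i.i.d.~letters with distribution $\pi$. Applying \eqref{eq:inner} to $(S_\ell,S_\ell)$ therefore gives
$\EE\langle X_\ell,X_\ell\rangle=m_\ell^2+m_\ell(L^k-1)$.
Now expand $\langle X_1-X_2,X_1-X_2\rangle$ and use $m_1-m_2=n_1-n_2$.
\end{proof}

\end{document}
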